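# The Exact Error of Differentially Private Decaying Sums above a Critical Privacy Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henzinger, Upadhyay and Upadhyay (SODA 2024) showed that correlated Gaussian noise beats independent Gaussian noise for polynomially and exponentially decaying sums. We ask how far their mean-squared error can be reduced by an arbitrary mechanism. For streams of event counts under pure differential privacy, there is a phase transition. Above a critical value $\varepsilon^*(f)$, adding independent geometric noise to the inputs is *exactly* minimax optimal for every stream length. Below it, correlated noise does strictly better on all long enough streams.

We characterize the decay functions $f$ with finite critical value. For every summable, sufficiently regular $f$ we prove $\varepsilon^*(f)=\ln(\|f\|_1^2/\|f\|_2^2)+O(1)$. The lower bounds extend to $(\varepsilon,\delta)$-differential privacy with a loss of order $\delta\ln^2(1/\delta)$, uniformly in the stream length. For example, when $f(n)=n^{-3}$ and $\varepsilon\ge 0.9$, the factor $\log(1/\delta)$ in the known bound can be removed. Reaching the optimal constant, however, leaves no gain from correlating the noise.

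## 1 Introduction

A monitor that values recent events more than old ones reports, at each time $t$, the decaying sum $\sum_{i\le t}f(t-i+1)x_i$. Private release of running sums goes back to Dwork et al. [DNPR10] and Chan et al. [CSS11]. Bolot et al. [BFMNT13] treated sliding windows, exponential decay and polynomial decay. Henzinger, Upadhyay and Upadhyay [HUU24] gave one mechanism for general decay functions, which correlates Gaussian noise through the square root of the workload matrix.

Three points are left open.

1. For summable $f$, the mean-squared error stays bounded as the stream grows, so the constant is what matters. Lower bounds with unspecified constants cannot separate the competing mechanisms.
2. The lower bound of [HUU24] concerns a factorization norm. It does not give the optimal error over all mechanisms.
3. Gaussian noise costs a factor $\log(1/\delta)$. It is not clear whether correlation still helps once the best noise distribution is used.

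We answer these questions when $\varepsilon$ is above a threshold, and we locate that threshold.

### 1.1 Main Result

A stream is a vector $x\in\mathbb N_0^T$, where $x_t$ counts the events at time $t$. Two streams are neighbors if they differ by one event, that is, $\|x-x'\|_1=1$. For a $T\times T$ matrix $A$, let
$$\mathsf{opt}_{\varepsilon,\delta}(A)=\inf_{\mathsf M}\ \sup_x\ \frac1T\,\mathbb E\|\mathsf M(x)-Ax\|_2^2 .$$
The infimum is over all $(\varepsilon,\delta)$-differentially private mechanisms. They may be biased, use data-dependent noise, and see the whole stream in advance. Throughout, $\varepsilon>0$.

A *decay function* is a non-increasing $f:\mathbb N_+\to[0,1]$ with $f(1)=1$. Its matrix has $M_f[t,i]=f(t-i+1)$ for $i\le t$ and zeros elsewhere. Put $d_n=f(n)-f(n+1)$.

*Input perturbation* releases $A(x+Y)$, where the $Y_i$ are independent and $\Pr[Y_i=k]\propto e^{-\varepsilon|k|}$ on $\mathbb Z$. It is $\varepsilon$-differentially private, and for $A=M_f$ it runs under continual observation. Its error is $v\|A\|_F^2/T$, where
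$$v=\frac{2e^{\varepsilon}}{(e^{\varepsilon}-1)^2}.$$

**Theorem 1 (Phase transition).** *For every decay function $f$ and every $T$, there is a finite $\varepsilon^*(f,T)\ge0$ such that*
$$\mathsf{opt}_{\varepsilon,0}(M_f)=v\sum_{n=1}^T\Big(1-\frac{n-1}{T}\Big)f(n)^2\tag{1}$$
*if and only if $\varepsilon\ge\varepsilon^*(f,T)$. For smaller $\varepsilon$, some mechanism under continual observation has strictly smaller error.*

*The sequence $\varepsilon^*(f,T)$ is non-decreasing in $T$. Its limit $\varepsilon^*(f)$ is finite if and only if $\sum_n f(n)<\infty$ and $\gcd\{n:d_n>0\}=1$.*

Thus (1) holds for all $T$ exactly when $\varepsilon\ge\varepsilon^*(f)$. Sliding windows of length at least two have $\varepsilon^*(f)=\infty$.

Call $f$ *regular* if the sequence $(d_n)$ is non-increasing and convex. Exponential and polynomial decay are regular, as are their mixtures. For regular $f$, the critical value is governed by the *effective window length*
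$$w=\|f\|_1^2/\|f\|_2^2 .$$

**Theorem 2 (Location of the transition).** *Let $f$ be a summable decay function.*

*(a) $\varepsilon^*(f)\ge\ln w$.*

*(b) If $w<2$, then $\varepsilon^*(f)\le\ln\frac{w}{2-w}$.*

*(c) If $f$ is regular, then $\varepsilon^*(f)\le\ln w+11$.*

Exact optimality is not confined to Toeplitz matrices. Let $\|A\|_*$ be the largest $\ell_1$ norm of a row or column of $A$.

**Theorem 3 (Well-conditioned workloads).** *If $\|A\|_*\|A^{-1}\|_*\le\kappa$ and $\varepsilon\ge4\ln\kappa+6$, then $\mathsf{opt}_{\varepsilon,0}(A)=v\|A\|_F^2/T$.*

We have not optimized the constants 11 and 6. We do not determine $\varepsilon^*(f)$ exactly, nor the optimal error below it.

### 1.2 Applications in Differential Privacy

We first specialize to the two families studied in [HUU24]. Write $F(t)=\sum_{n\le t}f(n)$ and $w_T=F(T)^2/\sum_{n\le T}f(n)^2$.

**Corollary 4.**

1. *For $f(n)=\alpha^{1-n}$ with $\alpha>1$, Theorem 2 applies with $w=\frac{\alpha+1}{\alpha-1}$. In particular, (1) holds for all $T$ if $\alpha>3$ and $e^\varepsilon\ge\frac{\alpha+1}{\alpha-3}$.*
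2. *For $f(n)=n^{-c}$ with $c>1$, it applies with $w=\zeta(c)^2/\zeta(2c)$. In particular, $0.35<\varepsilon^*(f)<0.9$ for $c=3$, and $0.15<\varepsilon^*(f)<0.34$ for $c=4$.*
3. *For $f(n)=n^{-c}$ with any fixed $c\ge0$, we have $\varepsilon^*(f,T)=\ln w_T+O(1)$. As $T\to\infty$, this is $2\ln\ln T+O(1)$ for $c=1$ and $\ln T+O(1)$ for continual counting.*

Allowing a small $\delta$, or bounding the counts, changes the answer only slightly. In particular, $\delta$ need not shrink with $T$.

**Theorem 5 (Approximate privacy).** *Suppose that $\varepsilon$ is at least an upper bound from Theorem 2 that applies to $f$, or that Theorem 3 applies to $M_f$ with one $\kappa$ for all $T$. Then there is $C=C(f,\varepsilon)$ with the following property. Whenever $\xi=\delta+1/L\le1/2$, every $(\varepsilon,\delta)$-differentially private mechanism on $\{0,\dots,L\}^T$ has mean-squared error at least*
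$$\big(v-C\xi\ln^2(1/\xi)\big)\,\|M_f\|_F^2/T .$$
*For unbounded counts, as $\delta\to0$ and uniformly in $T$,*
$$\mathsf{opt}_{\varepsilon,\delta}(M_f)=\big(v-\Theta(\delta\ln^2(1/\delta))\big)\,\|M_f\|_F^2/T .$$

For bit streams we get an exact statement about unbiased mechanisms, a class that includes all factorization mechanisms.

**Theorem 6 (Bit streams).** *If $\varepsilon\ge\varepsilon^*(f,T)$, every unbiased $\varepsilon$-differentially private mechanism on $\{0,1\}^T$ has mean-squared error at least $\frac v2\|M_f\|_F^2/T$. Debiased randomized response on each bit attains this value.*

In this setting a trusted curator has no advantage over local randomization.

**Comparison with prior work.**

(A) For decaying sums, [HUU24] and [HU25] give explicit factorizations and bounds on their norms. Bolot et al. [BFMNT13] prove asymptotic lower bounds. None of these gives the exact error over all mechanisms.

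(B) For continual counting, the optimal error for $\varepsilon\le1$ is now known up to constant factors [HUU23, BDL26, HL26]. The constant in the pure-privacy upper bound was improved in [AK26]. For general linear queries, the lower bounds of [HT10, ENU20] also lose at least a constant factor.

(C) The geometric mechanism is exactly optimal for one count [GRS09, GS10], and this universal optimality fails for several counts [BN10]. Exact results for a loss that is a sum over coordinates appear in [GV13, KHP15]. Laplace input noise minimizes an entropy objective for linear systems [WHMD14], and randomized response is optimal when each party must protect its own bit [KOV15]. Our loss couples the coordinates, and our curator is trusted. To our knowledge, (1) is the first exact minimax mean-squared error at all stream lengths for polynomial or exponential decay.

Section 4 gives more detail.

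## 2 Useful Preliminaries and Results

Put $\lambda=e^{-\varepsilon}$, $\tau=\frac{1-\lambda}{1+\lambda}$ and $|z|=\|z\|_1$. In any dimension, $\mu(z)\propto\lambda^{|z|}$ denotes the law of $Y$. A *one-sided geometric* variable takes the value $k\ge0$ with probability $(1-\lambda)\lambda^k$. Its mean is $m=\lambda/(1-\lambda)$ and its variance is $m(1+m)=v/2$. Also $\tau=1/(1+2m)$.

### 2.1 Differential privacy

A mechanism is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathsf M(x)\in S]\le e^\varepsilon\Pr[\mathsf M(x')\in S]+\delta$ for all neighbors $x,x'$ and all measurable $S$.

**Definition 7.** A law $p$ on $\mathbb Z^n$ with finite second moments is *admissible* if $p(z')\ge\lambda p(z)$ whenever $|z-z'|=1$. A positive semidefinite matrix $Q$ is *tight* at $\varepsilon$ if
$$\langle Q,\operatorname{Cov}(p)\rangle\ge v\operatorname{tr}Q\qquad\text{for every admissible }p.$$
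A matrix is *generated* by a list $\mathcal Q$ if it is a non-negative combination of principal submatrices of members of $\mathcal Q$. Here coordinates may be relabeled or changed in sign, and matrices may be padded with zeros.

Marginals and products of admissible laws are admissible. Hence a matrix generated by tight matrices is tight. For principal submatrices, extend the law by independent coordinates drawn from $\mu$.

**Proposition 8.** *Let $\mathcal Q$ be a finite list of positive definite tight matrices. There is $C=C(\mathcal Q,\varepsilon)$ such that the following holds whenever $A^\top A$ is generated by $\mathcal Q$ and $\xi=\delta+1/L\le1/2$. Every $(\varepsilon,\delta)$-differentially private mechanism on $\{0,\dots,L\}^T$ has mean-squared error at least $(v-C\xi\ln^2(1/\xi))\|A\|_F^2/T$.*

The proof is in Appendix A. For invertible $A$ it gives
$$\mathsf{opt}_{\varepsilon,0}(A)=v\|A\|_F^2/T\quad\Longleftrightarrow\quad A^\top A\text{ is tight}.\tag{2}$$
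Indeed, if $A^\top A$ is tight, take $\mathcal Q=\{A^\top A\}$, $\delta=0$ and $L\to\infty$. If instead $Z\sim p$ violates tightness, then $A(x+Z-\mathbb EZ)$ is $\varepsilon$-differentially private and has smaller error. For lower-triangular $A$ this mechanism runs under continual observation, since $Z$ can be sampled in advance.

### 2.2 Monotone densities

Write $y\preceq z$ if each $y_i$ lies between $0$ and $z_i$. If $p$ is admissible, then $\phi=p/\mu$ is non-decreasing for $\preceq$. Conversely, if $\phi>0$ is non-decreasing and $\sup\phi\le\lambda^{-2}\inf\phi$, then $\phi\mu$ is a multiple of an admissible law.

Let $Q$ be positive definite, let $q(z)=z^\top Qz$, and let $p$ be admissible with mean $\bar z$. After an integer translation, we may assume that $z=0$ minimizes $q(z-\bar z)$ over $\mathbb Z^n$. Set $h(z)=q(z-\bar z)-v\operatorname{tr}Q$. Tightness asks for $\mathbb E_\mu[\phi h]\ge0$. For every integer vector $z$ and $Y\sim\mu$,
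$$\mathbb E\,h(z+Y)=q(z-\bar z)\ge q(z)/4 .\tag{3}$$
The inequality holds because $\sqrt{q(z)}\le\sqrt{q(z-\bar z)}+\sqrt{q(\bar z)}\le2\sqrt{q(z-\bar z)}$.

**Lemma 9.** *If $Q$ is positive definite and $q(z)\ge4v\operatorname{tr}Q$ for every nonzero integer vector $z$, then $Q$ is tight.*

*Proof.* By (3), $h\ge0$ away from the origin. Hence $\mathbb E_\mu[\phi h]\ge\phi(0)\,\mathbb E_\mu h\ge0$. ∎

### 2.3 Two classical results

*Harris's inequality* [Har60] says that $\mathbb E[UV]\ge\mathbb EU\,\mathbb EV$ when $U,V$ are non-negative, coordinatewise non-decreasing functions of independent real random variables.

*Wiener's lemma* [Rud87, Chapter 18] concerns a power series $g$ with absolutely summable coefficients. If $g$ has no zero in the closed unit disc, then the coefficients of $1/g$ are absolutely summable.

## 3 Proofs of Results in Section 1.1 and Section 1.2

Throughout, $G=M_f^\top M_f$.

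### 3.1 Proof of Theorem 1 and Theorem 2(a)

We first show that there is only one transition. We use the known fact that geometric noise can be degraded to geometric noise with a smaller privacy parameter (compare [GS10]).

**Lemma 10.** *If $Q$ is tight at $\varepsilon$, then it is tight at every $\varepsilon'>\varepsilon$.*

*Proof.* Let $\lambda'$ and $v'$ correspond to $\varepsilon'$. Since $\lambda'<\lambda$, the series
$$\psi(s)=\frac{1-\lambda}{1-\lambda'}\cdot\frac{1-\lambda's}{1-\lambda s}$$
is a probability generating function. Let $\nu$ be the law with generating function $\psi(s)\psi(1/s)$. Convolution with $\nu$ turns two-sided geometric noise at $\varepsilon'$ into two-sided geometric noise at $\varepsilon$. So $\nu$ has variance $v-v'$.

A law with generating function $P$ is admissible at $\varepsilon'$ exactly when every $(1-\lambda's_i^{\pm1})P$ has non-negative coefficients. Moreover, $(1-\lambda s)\psi(s)$ is a positive multiple of $1-\lambda's$. So if $p$ is admissible at $\varepsilon'$, then $p*\nu^{\otimes n}$ is admissible at $\varepsilon$. Its covariance is $\operatorname{Cov}(p)+(v-v')I$, and the claim follows. ∎

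The next lemma constructs noise that beats input perturbation.

**Lemma 11.** *If $Q$ is positive definite and tight, then every nonzero $s\in\{0,\pm1\}^n$ satisfies*
$$e^{-\varepsilon}\le\frac{s^\top Qs}{\sum_{i:s_i\ne0}Q_{ii}}\le e^{\varepsilon}.$$

*Proof.* Pass to a principal submatrix and change signs, so that $s=\mathbf 1$. Let $U=\{z:z_i\ge1\ \forall i\}$ and $D=\{z:z_i\ge0\ \forall i\}$. For small $\theta>0$, the laws proportional to $(1+\theta1_U)\mu$ and $(1-\theta1_D)\mu$ are admissible by Section 2.2. Tightness requires $\mathbb E\,q\ge v\operatorname{tr}Q$ under both, so
$$\mathbb E_\mu[q\mid D]\le v\operatorname{tr}Q\le\mathbb E_\mu[q\mid U].$$
The left side equals $\frac v2\operatorname{tr}Q+m^2q(\mathbf 1)$. The right side equals $\frac v2\operatorname{tr}Q+(1+m)^2q(\mathbf 1)$. Now use $v/2=m(1+m)$ and $m/(1+m)=\lambda$. ∎

We now prove Theorem 1. We use Theorem 3, whose proof in Section 3.4 does not depend on this section.

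The set of $\varepsilon$ at which $G$ is tight is nonempty by Theorem 3 and upward closed by Lemma 10. It is also closed in $(0,\infty)$, because a law admissible at $\varepsilon$ is admissible at every larger parameter and $v$ is continuous. Let $\varepsilon^*(f,T)$ be its infimum. Then (2) gives the first part of the theorem. Monotonicity in $T$ holds because $G$ is a principal submatrix of the corresponding matrix for $T+1$.

Apply Lemma 11 with $s=\mathbf 1$. Since $F(t)\ge tF(T)/T$,
$$e^{\varepsilon^*(f,T)}\ge\frac{\sum_{t\le T}F(t)^2}{\sum_{t\le T}\sum_{n\le t}f(n)^2}\ge\frac{w_T}{3}.\tag{4}$$
For summable $f$, the middle expression tends to $w$. This proves Theorem 2(a). For non-summable $f$ we have $w_T\ge F(T)\to\infty$, so $\varepsilon^*(f)=\infty$.

Now let $f$ be summable and put $k=\gcd\{n:d_n>0\}$.

If $k\ge2$, then $f$ is constant on consecutive blocks of length $k$. Let $s$ repeat the length-$k$ pattern $(1,-1,0,\dots,0)$. Complete blocks cancel, so $|(M_fs)_t|\le f(t)$ and $s^\top Gs\le\|f\|_2^2$. The denominator in Lemma 11 tends to infinity with $T$, so $\varepsilon^*(f)=\infty$.

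If $k=1$, let $g(z)=\sum_nf(n)z^{n-1}$. Then $(1-z)g(z)=1-\sum_nd_nz^n$ and $\sum_n d_n=1$. In the closed unit disc, the right side vanishes only if $z^n=1$ whenever $d_n>0$, which forces $z=1$. Since $g(1)>0$, Wiener's lemma applies. The matrix $M_f^{-1}$ is lower-triangular Toeplitz with the coefficients of $1/g$, so $\|M_f\|_*\|M_f^{-1}\|_*$ is bounded in $T$. Theorem 3 gives $\varepsilon^*(f)<\infty$. ∎

### 3.2 Proof of Theorem 2(b)

We start with a sharp inequality in two dimensions.

**Lemma 12.** *The matrix $Q=\begin{pmatrix}1&-\tau\\-\tau&1\end{pmatrix}$ is tight.*

*Proof.* Let $Z$ have an admissible law. We claim that for every midpoint $a$ of an edge of the grid $\mathbb Z^2$,
$$\mathbb E\,q(Z-a)\ge2v+\tfrac14 .\tag{5}$$
Some such midpoint has $|\mathbb EZ-a|\le1/2$, and hence $q(\mathbb EZ-a)\le1/4$. Subtracting this from (5) proves the lemma.

By translating and exchanging coordinates, assume $a=(0,-1/2)$. The reflection $z\mapsto2a-z$ preserves $q(z-a)$ and admissibility, and it exchanges the half-planes $z_2\ge0$ and $z_2\le-1$. So it suffices to prove (5) conditionally on each of the quadrants $\{(-i,j)\}$ and $\{(1+i,j)\}$, where $i,j\ge0$.

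On either quadrant, the conditional law has a non-decreasing density with respect to two independent one-sided geometric variables $i,j$. The function $q(z-a)-1/4$ equals, respectively,
$$H_-=i^2+j^2+2\tau ij+\tau i+j,$$
$$H_+=\tau(i-j)(i-j+1)+(1-\tau)\big((i+1)^2+j^2+j\big).$$
Under the product law, $\mathbb E(i^2+i)=v$ and $\mathbb EH_-=2v-m+\tau m(2m+1)=2v$. Since $H_-$ is non-decreasing, Harris's inequality settles the first quadrant.

On the second quadrant, Harris's inequality bounds the mean of the second term of $H_+$ below by $(1-\tau)(2v+m+1)=2v-\tau v$. For the first term, partition the quadrant into the rays
$$\{(k+r,k):r\ge0\}\quad\text{and}\quad\{(k,k+1+r):r\ge0\},\qquad k\ge0 .$$
On every ray, $(i-j)(i-j+1)=r(r+1)$, and $r$ has a non-decreasing density with respect to the one-sided geometric law. So the mean of $r(r+1)$ on every ray is at least $v$. Altogether, the mean of $H_+$ is at least $2v$. ∎

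The constant $\tau$ cannot be increased. The admissible law proportional to $\max\{\lambda^{|z|},\lambda^{|z-(1,1)|}\}$ has variances $v+\frac14$ and covariance $\frac1{4\tau}$.

To prove Theorem 2(b), fix $i$ and let $k=T-i+1$. Then $\sum_jG_{ij}\le\|f\|_1F(k)$. Since $f$ is non-increasing,
$$\frac{G_{ii}}{F(k)}=\frac{\sum_{n\le k}f(n)^2}{\sum_{n\le k}f(n)}\ge\frac{\|f\|_2^2}{\|f\|_1}.$$
Hence $\sum_{j\ne i}G_{ij}\le(w-1)G_{ii}$. The condition $e^\varepsilon\ge w/(2-w)$ is equivalent to $w-1\le\tau$.

For each pair $i<j$, subtract from $G$ the matrix $\frac{G_{ij}}{\tau}\begin{pmatrix}1&\tau\\\tau&1\end{pmatrix}$ placed on those two coordinates. What remains is diagonal and non-negative. So $G$ is generated by the matrix of Lemma 12. ∎

### 3.3 Proof of Theorem 2(c)

We first prove tightness for forms built from the partial sums of about $e^\varepsilon$ coordinates. We then express $G$ through such forms.

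View $z\in\mathbb Z^{n'}$ as a collection of signed *points*, with $|z_i|$ of them at site $i$. Put $S_t(z)=z_1+\dots+z_t$, and call $z$ *balanced* if $S_{n'}(z)=0$. For balanced $z$, let $\mathsf{cost}(z)=\sum_t|S_t(z)|$. This is the minimum total length of a perfect matching between its positive and negative points. For unbalanced $z$, let $\mathsf{cost}(z)=\infty$.

**Lemma 13.** *Let $e^\varepsilon\ge1000n$. Let $Q$ be positive definite of dimension $n'\le n$, with diagonal entries at most $3$. If $q(z)\ge\min\{1,\mathsf{cost}(z)/n\}$ for all integer vectors $z$, then $Q$ is tight.*

Lemma 9 would need $e^\varepsilon$ of order $n^2$ here, because nearby opposite points almost cancel. A mechanism could try to put extra mass on such vectors. Privacy then forces extra mass on the vectors above them in the order $\preceq$. We use minimum-cost matchings to count that forced mass without counting any of it twice.

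*Proof.* We use the notation of Section 2.2.

**Step 1: a chain below every vector.** Order balanced vectors lexicographically by the key $(\mathsf{cost}(z),z)$. For an integer vector $x$, let $x^{(j)}$ be the least balanced $z\preceq x$ with $|z|=2j$, when one exists. We claim that $x^{(j-1)}\preceq x^{(j)}$. The argument is the usual augmenting-path exchange [AMO93].

Let $z=x^{(j-1)}$ and $z'=x^{(j)}$, and realize their optimal matchings on the points of $x$. The symmetric difference contains a path with one more edge from the second matching than from the first. Switch both matchings along this path, and let $u$ be the vector formed by its two endpoints. We obtain matchings of $z+u$ and $z'-u$ with the same total length as before. Here $z\preceq z+u\preceq x$ and $z'-u\preceq x$.

The sum of the two keys has not increased. By minimality, the key of $z+u$ is at least that of $z'$, and the key of $z'-u$ is at least that of $z$. Hence $z'=z+u$, which proves the claim.

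For balanced $z$ with $|z|=2j>0$, put $z^-=z^{(j-1)}$ and $\mathcal A(z)=\{x:x^{(j)}=z\}$. By the claim, $x^{(j-1)}=z^-$ for every $x\in\mathcal A(z)$.

Let $\hat x$ be the last vector in the chain of $x$. If $x$ is balanced, then $\hat x=x$. Otherwise (3) gives $h(x)\ge\frac14-3vn\ge0$, as $v\le2.01\lambda$. In both cases $\phi(x)h(x)\ge\phi(\hat x)h(x)$. Telescoping along the chain gives
$$\mathbb E_\mu[\phi h]\ge\phi(0)\,\mathbb E_\mu h+\sum_{z\ne0\text{ balanced}}\big(\phi(z)-\phi(z^-)\big)\,\mathbb E_\mu[h\,1_{\mathcal A(z)}].$$
The sum converges absolutely because $\phi(\hat x)\le\phi(x)$ and $\mathbb E_p|h|<\infty$. The increments of $\phi$ are non-negative, and so is $\mathbb E_\mu h$. It remains to prove $\mathbb E_\mu[h\,1_{\mathcal A(z)}]\ge0$.

**Step 2: most additions to $z$ stay in $\mathcal A(z)$.** Fix a balanced $z\neq0$ and let $\beta=\mathsf{cost}(z)\ge1$. Call the edge $(t,t+1)$ *active* if $S_t(z)\ne0$. There are at most $\beta$ active edges.

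Let $\Omega$ be the set of sites $i$ such that, for some $j\ne i$, at least half of the edges between $i$ and $j$ are active. It contains the support of $z$. Also $|\Omega|\le4\beta$. To see this, cover the sites that have a witness $j>i$ greedily from the left by intervals $[i,j)$. These intervals are disjoint and have total length at most $2\beta$. Witnesses $j<i$ are symmetric.

Suppose that $y$ vanishes on $\Omega$ and has no two points within distance $2\beta$, counting multiplicity. We claim that $z+y\in\mathcal A(z)$.

If not, there is a balanced $z'\preceq z+y$ with $z'\ne z$, $|z'|=|z|$ and $\mathsf{cost}(z')\le\beta$. Write $z'-z=y'-z''$, where $y'\preceq y$, $z''\preceq z$ and $|y'|=|z''|$. The partial sums of $z'-z$ are nonzero on at most $2\beta$ edges. Split these edges into maximal runs.

The runs occupy disjoint sets of sites and cover the support of $z'-z$. Each run has a point of $z'-z$ at both ends. Each contains at most one point of $y'$, and therefore at least one point of $z''$. Since $|y'|=|z''|$, each run contains exactly one of each, at its two ends.

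So $|S_t(z'-z)|=1$ along every run, and one end of the run lies outside $\Omega$. Fewer than half of its edges are therefore active. In passing from $z$ to $z'$, the value $|S_t|$ rises by one on each inactive edge of a run and falls by at most one on each active edge. Thus $\mathsf{cost}(z')>\beta$, a contradiction.

**Step 3: the other additions contribute little.** Let $\mathcal B=\{y:z+y\notin\mathcal A(z)\}$ and $\rho=q(z-\bar z)$. For $y\notin\mathcal B$ we have $z\preceq z+y$, so $\mu(z+y)=\lambda^{|z|}\mu(y)$. Also $h(z+y)\le2\rho+2q(y)\le2\rho+6|y|^2$. By (3),
$$\lambda^{-|z|}\,\mathbb E_\mu[h\,1_{\mathcal A(z)}]\ge\rho-2\rho\Pr[Y\in\mathcal B]-6\,\mathbb E\big[|Y|^2;\,Y\in\mathcal B\big].\tag{6}$$

We have $\mathbb E|Y|\le\mathbb E|Y|^2\le vn+(vn)^2\le3\lambda n$. Since $0\notin\mathcal B$, this gives $\Pr[Y\in\mathcal B]\le0.003$. For any $u$,
$$\mathbb E\big[|Y|^2;\,u\preceq Y\big]\le\lambda^{|u|}\,\mathbb E(|u|+|Y|)^2 .$$
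This is at most $2\lambda$ when $|u|=1$, and at most $5\lambda^2$ when $|u|=2$.

By Step 2, every $y\in\mathcal B$ lies above one of at most $8\beta$ single points, or above one of at most $12n\beta$ pairs of points. So $\mathbb E[|Y|^2;Y\in\mathcal B]\le16\lambda\beta+60\lambda^2n\beta\le17\lambda\beta$. The same quantity is at most $3\lambda n$. Hence
$$\mathbb E\big[|Y|^2;\,Y\in\mathcal B\big]\le17\lambda\min\{n,\beta\}\le17\lambda n\,q(z)\le0.068\rho .$$
The right side of (6) is therefore at least $\rho/2$. ∎

**Forms on short intervals.** Fix an integer $n$ with $e^\varepsilon\ge1000n$. For an interval $K$ with $|K|\le n$, put
$$P_K=1_K1_K^\top+\frac1n\sum_{K'\text{ a proper suffix of }K}1_{K'}1_{K'}^\top .$$
Let $K_1,\dots,K_r$ be disjoint intervals whose union $J$ has at most $n$ elements. On the coordinates of $J$, listed in order, consider
$$\sum_iP_{K_i}+\theta\,1_J1_J^\top,\qquad\theta\in\{0,1\}.\tag{7}$$
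This matrix is positive definite and has diagonal entries at most $3$. If an integer vector $z$ has nonzero sum on some $K_i$, then $q(z)\ge1$. Otherwise its suffix sums within each $K_i$ are the negatives of the partial sums $S_t(z)$, so $q(z)\ge\mathsf{cost}(z)/n$. By Lemma 13, the matrices (7) are tight. Up to relabeling, they form a finite list $\mathcal Q_n$.

We will show that $\mathcal Q_n$ generates $G$ when $n=\lceil50w\rceil$. This proves Theorem 2(c), because $1000n\le51000w\le e^{11}w$.

By Farkas's lemma, it suffices to take a linear functional $\mathcal E$ that is non-negative on all the generators and prove $\mathcal E(G)\ge0$. We allow intervals anywhere in $(-\infty,T]$, and restrict every matrix to $[1,T]$ before applying $\mathcal E$. Write $\mathcal E(I)=\mathcal E(1_I1_I^\top)$ and $\Delta(K)=\mathcal E(P_K)\ge0$.

Fix a right endpoint, and let $I_k$ be the interval of length $k$ ending there. The sums $\sigma_\ell=\sum_{k\le\ell}\mathcal E(I_k)$ satisfy $\sigma_\ell=(1-\frac1n)\sigma_{\ell-1}+\Delta(I_\ell)$. Since $(1-\frac1n)^{n-1}\ge1/e$, for all $\ell\le n$ we get
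$$\sum_{k\le\ell}\mathcal E(I_k)\ge\frac1e\sum_{k\le\ell}\Delta(I_k)\ge0,\qquad\mathcal E(I_\ell)\le\Delta(I_\ell).\tag{8}$$

**Writing $G$ as a sum over intervals.** Set $f(k)=0$ for $k\le0$, and let $g_i=(f(t-i+1))_{t\le T}$. Then $G_{ij}=\langle g_i,g_j\rangle$ for $i,j\in[1,T]$. For $I=[a,b]$ of length $\ell$, define
$$\omega_I=\langle g_a-g_{a-1},\,g_b-g_{b+1}\rangle=d_\ell-\sum_{j=1}^{T-b}d_jd_{\ell+j}.$$
Telescoping gives $\langle g_i,g_j\rangle=\sum_{I\ni i,j}\omega_I$. With $\omega_\ell=\sum_{j\ge1}d_j(d_\ell-d_{\ell+j})$, we can also write
$$\omega_I=f(T-b+1)\,d_\ell+\sum_{j\le T-b}d_j(d_\ell-d_{\ell+j})=\omega_\ell+\sum_{j>T-b}d_jd_{\ell+j}.\tag{9}$$
By regularity, $\omega_\ell$ is non-negative and non-increasing in $\ell$. The same holds for $\omega_I$ when $b$ is fixed. Put $F=\|f\|_1=\sum_jjd_j$. Then
$$\mathcal E(G)=\sum_I\omega_I\,\mathcal E(I),\qquad\sum_{I\ni i}|I|\,\omega_I=\sum_j\langle g_i,g_j\rangle\le F^2 .\tag{10}$$
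The first sum converges absolutely, since the intervals meeting $[1,T]$ have finite total weight.

Exchanging the order of summation gives
$$\sum_{\ell\ge k}\omega_\ell=\sum_{i\ge1}f(i)\,d_{k+i-1}\le Fd_k .\tag{11}$$
Summing this identity over $k$ with weights $1$ and $2k-1$ yields $\sum_\ell\ell\omega_\ell=\|f\|_2^2$ and $\sum_\ell\ell^2\omega_\ell=F^2$. By Markov's inequality, $\Pi=\sum_{\ell\le2w}\ell\omega_\ell$ is at least $\|f\|_2^2/2$. Hence $F^2/\Pi\le2w$.

For the short intervals, Abel summation of (8) at each right endpoint gives
$$\sum_{|K|\le n}\omega_K\,\mathcal E(K)\ge\frac1e\sum_{|K|\le n}\omega_K\,\Delta(K).\tag{12}$$
We now show that this surplus pays for the long intervals.

**Long intervals.** Let $|I|>n$. Cut $I$ along a grid of spacing $\ell\le2w$ into $R$ pieces. Choose $r=\lfloor n/\ell\rfloor\le R$ of the pieces uniformly at random. Apply $\mathcal E$ to the corresponding matrix (7) with $\theta=1$, and average. With $\pi_1=\frac rR$ and $\pi_2=\frac{r(r-1)}{R(R-1)}$, this gives
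$$0\le\pi_2\,\mathcal E(I)+(\pi_1-\pi_2)\sum_K\mathcal E(K)+\pi_1\sum_K\Delta(K),$$
where $K$ runs over the pieces. We have $\mathcal E(K)\le\Delta(K)$ by (8), and $\pi_1/\pi_2\le(|I|+\ell)/(n-2\ell)\le1.5|I|/n$. Therefore
$$\mathcal E(I)\ge-\frac{3|I|}{n}\sum_K\Delta(K).\tag{13}$$

Choose the grid at random, giving probability $\omega_\ell/\Pi$ to each of the $\ell$ grids of spacing $\ell\le2w$. We claim that every interval $K$ satisfies
$$\sum_{|I|>n}|I|\,\omega_I\Pr[K\text{ is a piece of }I]\le5w\,\omega_K .\tag{14}$$

Let $K=[a,b]$ have length $k\le2w$. It is an interior piece of a given $I$ with probability at most $\omega_k/\Pi$. To be the first or last piece, it needs spacing at least $k$ and a cut at one specified position. By (11), this has probability at most
$$\frac1\Pi\sum_{k\le\ell\le2w}\omega_\ell\le\frac{\min\{2w\omega_k,\ Fd_k\}}{\Pi}.$$
We bound the three cases separately, using $\sum_{N>n}N\omega_N\le F^2/n$.

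- *Interior piece.* By (10), the contribution is at most $F^2\omega_k/\Pi\le2w\omega_k$.

- *Last piece.* By (9), the long intervals ending at $b$ have $\sum|I|\omega_I\le F^2/n+f(T-b+1)F$. Their contribution is at most $\frac{4w^2}{n}\omega_k+2w\,f(T-b+1)\,d_k$.

- *First piece.* The long intervals starting at $a$ have lengths $N$ with $n<N\le N_0=T-a+1$. By (9), their weights are at most $\omega_N+f(N_0-N+1)\,d_{N_0}$. Since $F\ge d_{N_0}N_0^2/2$, they have $\sum|I|\omega_I\le F^2/n+N_0d_{N_0}F\le3F^2/n$. Their contribution is at most $\frac{12w^2}{n}\omega_k$.

By (9), both $\omega_k$ and $f(T-b+1)d_k$ are at most $\omega_K$. The total is at most $(4+16w/n)\,w\,\omega_K$, which proves (14).

Combining (10), (12), (13) and (14),
$$\mathcal E(G)\ge\Big(\frac1e-\frac{15w}{n}\Big)\sum_{|K|\le n}\omega_K\,\Delta(K)\ge0 .$$
This completes the proof of Theorem 2(c). ∎

### 3.4 Proof of Theorem 3

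Let $r=\lceil4\kappa^2\rceil+1\le6\kappa^2$. Given a vector $b$ with $\|b\|_1=1$, draw indices $i_1,\dots,i_r$ independently with probabilities $|b_i|$. Put
$$u=\sum_j\operatorname{sgn}(b_{i_j})\,e_{i_j},\qquad Q=uu^\top+\sum_je_{i_j}e_{i_j}^\top .$$
On the sampled coordinates, $Q$ has all eigenvalues at least $1$ and trace at most $r^2+r\le42\kappa^4$. Since $e^\varepsilon\ge400\kappa^4$, we have $4v\operatorname{tr}Q\le1$, so $Q$ is tight by Lemma 9. Up to relabeling, the possible matrices $Q$ form a finite list depending only on $r$.

We have $\mathbb EQ=r(r-1)bb^\top+2r\operatorname{diag}(|b_i|)$. By scaling, for every vector $b$ this list generates
$$bb^\top+\frac{2\|b\|_1}{r-1}\operatorname{diag}(|b_i|).\tag{15}$$

Let $U=\|A^{-1}\|_*$ and $H=U^2I-(A^{-1})^\top A^{-1}$. This matrix is diagonally dominant with diagonal entries in $[0,U^2]$. Hence $H=\sum_\nu y_\nu y_\nu^\top$, where each $y_\nu$ is a multiple of some $e_s$ or $e_s\pm e_t$. In particular, $\sum_\nu\|y_\nu\|_1|y_\nu(s)|\le2H_{ss}\le2U^2$.

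With $b_\nu=A^\top y_\nu$ we get
$$U^2A^\top A=I+\sum_\nu b_\nu b_\nu^\top,\qquad\sum_\nu\|b_\nu\|_1|b_\nu(i)|\le2\kappa^2\quad\text{for all }i.$$
Since $r-1\ge4\kappa^2$, the identity matrix covers the diagonal terms that (15) needs for all the $b_\nu$ together. So $A^\top A$ is generated by the list, and (2) applies. ∎

### 3.5 Proof of Corollary 4

Items 1 and 2 follow by computing $w$. The lower bound in item 3 is (4).

For $c=0$, reverse time and apply (8) with $n=\ell=T$. This shows that $G$ is tight when $e^\varepsilon\ge1000T$.

For $c>0$, let $\tilde f(x)=x^{-c}$ for $x\le T$ and $\tilde f(x)=T^{-c}e^{-c(x-T)/T}$ for $x>T$. This function is continuously differentiable, and its second derivative is positive and non-increasing. Its restriction to the integers is therefore regular. It has the same $T\times T$ matrix as $f$, and $\|\tilde f\|_1\le(1+1/c)F(T)$. Theorem 2(c) gives $\varepsilon^*(f,T)\le\ln w_T+2\ln(1+1/c)+11$. ∎

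### 3.6 Proof of Theorem 5

Sections 3.2–3.4 each generate $G$ from a finite list of positive definite tight matrices, and the list does not depend on $T$. Proposition 8 gives the lower bound. For unbounded counts, let $L\to\infty$.

For the upper bound, condition each $Y_i$ on $|Y_i|\le R=\lceil\ln(1/\delta)/\varepsilon\rceil$. Under a unit shift, the likelihood ratio exceeds $e^\varepsilon$ only at one endpoint, whose mass is at most $\lambda^R\le\delta$. So input perturbation with this noise is $(\varepsilon,\delta)$-differentially private. The variance falls by at least $(R^2-v)\Pr[|Y_i|>R]=\Omega(\delta\ln^2(1/\delta))$. ∎

### 3.7 Proof of Theorem 6

Let $s=2x-\mathbf 1$ be uniform on $\{\pm1\}^T$. Given the output, the posterior probabilities of neighboring sign vectors are within a factor $e^\varepsilon$.

Draw $s$ from this posterior and put $Z_i=\frac12+s_i(\frac12+\gamma_i)$, with independent one-sided geometric $\gamma_i$. Then $Z$ has an admissible law, with covariance $\frac v2I+\frac1{4\tau^2}\operatorname{Cov}(s)$. Since $G$ is tight and $2v=\tau^{-2}-1$, every posterior satisfies $\langle G,\operatorname{Cov}(s)\rangle\ge(1-\tau^2)\operatorname{tr}G$. So the posterior mean $\bar s$ satisfies $\mathbb E\|M_f\bar s\|_2^2\le\tau^2\operatorname{tr}G$.

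Let $O=2\mathsf M(x)-M_f\mathbf 1$, which is unbiased for $M_fs$. We may assume that it has finite second moment. Then
$$\operatorname{tr}G=\mathbb E\langle M_fs,O\rangle=\mathbb E\langle M_f\bar s,O\rangle\le\tau\sqrt{\operatorname{tr}G\cdot\mathbb E\|O\|_2^2}.$$
Hence $\mathbb E\|O-M_fs\|_2^2=\mathbb E\|O\|_2^2-\operatorname{tr}G\ge2v\operatorname{tr}G$. Dividing by $4T$ gives the bound.

Randomized response flips each $s_i$ with probability $\lambda/(1+\lambda)$ and divides by $\tau$. Its variance per sign is $\tau^{-2}-1=2v$, so it attains the bound. ∎

## 4 Detailed Comparison with Prior Work

### 4.1 Comparison with the square-root mechanism

Let $f(n)=n^{-c}$ for an integer $c\ge2$, and put $\eta=\sum_{n\ge2}f(n)^2$. The error bound of [HUU24] is $\sigma_{\varepsilon,\delta}^2(1+\eta/4)^2$, where $\sigma_{\varepsilon,\delta}^2=\Theta(\log(1/\delta)/\varepsilon^2)$. It improves on the value $\sigma_{\varepsilon,\delta}^2(1+\eta)$ for independent Gaussian noise.

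One might hope to keep the smaller factor $(1+\eta/4)^2$ while replacing $\sigma_{\varepsilon,\delta}^2$ by the optimal one-dimensional variance $v$. Theorem 5 rules this out in its range of $\varepsilon$. As $T\to\infty$ and $\delta\to0$, in either order, the optimal error tends to $v(1+\eta)$. For $c=3$ and $\varepsilon=1$, this limit is $2e\,\zeta(6)/(e-1)^2\approx1.873$.

### 4.2 Comparison with bounds for continual counting

The lower bounds of [BDL26, HL26] accumulate error across the levels of a tree, in a regime where correlated noise improves enormously on input perturbation. Our results describe where that improvement stops. For counting, it stops at $\varepsilon=\ln T+O(1)$. For regular summable decay, it stops at $\ln w+O(1)$, however long the stream is.

## A Missing Proof from Section 2

We prove Proposition 8. Enlarge $\mathcal Q$ to contain all principal submatrices of its members, and fix an $n\times n$ member $Q$. The constants below depend only on $Q$ and $\varepsilon$.

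For a finitely supported $p\ge0$ on $\mathbb Z^n$, define
$$V(p)=\sum_{(u,u'):\,|u-u'|=1}\big(\lambda p(u)-p(u')\big)_+ .$$
It measures how far $p$ is from being admissible.

**Claim 14.** *Every finitely supported law $p$ and every $0<\xi\le1/2$ satisfy*
$$\langle Q,\operatorname{Cov}(p)\rangle\ge v\operatorname{tr}Q-C\big(\xi+V(p)\big)\ln^2(1/\xi).$$

*Proof.* Translate so that the mean $\bar z$ lies in $[0,1]^n$, and put $h(z)=q(z-\bar z)-v\operatorname{tr}Q$. We may assume $\mathbb E_ph\le0$.

Let $p_R$ be the restriction of $p$ to $\|z\|_\infty\le R$. Take its standard Lipschitz envelope on the logarithmic scale,
$$p^*(z)=\max_y\lambda^{|z-y|}p_R(y).$$
This is a non-negative multiple of an admissible law, so tightness gives $\sum_zp^*(z)h(z)\ge0$. Telescoping along a shortest path from the maximizing $y$ to $z$ gives
$$0\le p^*(z)-p_R(z)\le\sum_{|u-u'|=1}\lambda^{|z-u'|}\big(\lambda p_R(u)-p_R(u')\big)_+ .$$
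Only terms with $\|u'\|_\infty\le R+1$ occur, and for those $\sum_z\lambda^{|z-u'|}q(z-\bar z)=O(R^2)$. Hence
$$\sum_zp_R(z)h(z)\ge-O(R^2)\,V(p_R)\ge-O(R^2)\big(V(p)+2n\,p(\|z\|_\infty=R)\big).$$

Let $t_R=\sum_{\|z\|_\infty>R}p(z)\,q(z-\bar z)$, so that $t_R\le v\operatorname{tr}Q$. Since $Q$ is positive definite, there is a constant $R_0$ such that two things hold for $R\ge R_0$. First, $h(z)\ge q(z-\bar z)/2$ when $\|z\|_\infty>R$. Second, $R^2\,p(\|z\|_\infty=R)=O(t_{R-1}-t_R)$. So for a constant $C_1$,
$$\mathbb E_ph\ge\tfrac12t_R-C_1(t_{R-1}-t_R)-C_1R^2V(p).\tag{16}$$

Let $R_1=R_0+\lceil C_2\ln(1/\xi)\rceil$. If the first two terms of (16) have non-negative sum for some $R\in[R_0,R_1]$, the claim follows. Otherwise $t_R\le\frac{2C_1}{2C_1+1}t_{R-1}$ throughout this range. For large enough $C_2$ this gives $t_{R_1-1}\le\xi$, and (16) at $R=R_1$ proves the claim. ∎

Now let $X$ be uniform on $\{0,\dots,L\}^T$. Fix a set $J$ of $n$ coordinates, and let $p$ be the posterior law of $X_J$ given $\mathsf M(X)$. After averaging over the other coordinates, the channel from $X_J$ to the output is still $(\varepsilon,\delta)$-differentially private. Write $P_u$ for its output law on input $u$.

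For neighbors $u,u'$ inside the box,
$$\mathbb E\big(\lambda p(u)-p(u')\big)_+=(L+1)^{-n}\sup_S\big(\lambda P_u(S)-P_{u'}(S)\big)\le\delta(L+1)^{-n}.$$
There are $2n(L+1)^{n-1}$ pairs with $u$ inside the box and $u'$ outside, and each contributes at most $(L+1)^{-n}$. Thus $\mathbb EV(p)\le2n\xi$.

Let $\Sigma=\mathbb E\operatorname{Cov}(X\mid\mathsf M(X))$. By Claim 14, after enlarging $C$, every copy $Q'$ of a member of $\mathcal Q$ satisfies
$$\langle Q',\Sigma\rangle\ge\big(v-C\xi\ln^2(1/\xi)\big)\operatorname{tr}Q' .$$
This inequality is preserved by non-negative combinations, so it holds for $A^\top A$. Finally, the posterior mean minimizes squared error, so $\mathbb E\|\mathsf M(X)-AX\|_2^2\ge\langle A^\top A,\Sigma\rangle$. This proves Proposition 8. ∎
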